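\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem 1 (restated)}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hX}{\widehat{\X}}
\newcommand{\hZ}{\widehat{\Z}}
\newcommand{\BSP}{\textbf{BSP}}
\newcommand{\RBSP}{\textbf{RBSP}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of Finite Convergence for Scenario Decomposition\\
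in Mixed-Integer Bilevel Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Lagos and Matsypura that their stochastic subgradient
cutting-plane algorithm finds an $\epsilon$-optimal solution of a mixed-integer
bilevel stochastic program in finitely many iterations. Our proof uses no
minimax theorem, no optimal multiplier, and no convergence theory for the dual
bound. Termination follows as it does for the perceptron: in an endless run, the
multipliers would grow at least linearly in the sum of the step sizes and at
most like its square root. Optimality follows because every leader decision
either has been evaluated or is feasible for every relaxation solved. Taken
literally, the original statement is false. We prove it after correcting four
steps of the pseudocode so that they do what the original analysis takes them to
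do, and after making the implicit hypotheses of that analysis explicit. Small
instances show that each correction is needed.
\end{abstract}

\section{Introduction}

In many planning problems, a leader must act before the data are known, and a
follower with its own objective reacts once they are. \emph{Bilevel stochastic
programming} models this situation. \citet{LM}, henceforth LM, proposed a
scenario decomposition algorithm for the case of a mixed-integer follower. Their
main theorem asserts that the algorithm is finite and exact. The purpose of this
paper is to give an elementary proof.

We keep the notation of LM. Let $\cS$ be a finite set of scenarios with
probabilities $p_s>0$, and write $[m]=\{1,\dots,m\}$. The problem is
\begin{equation}\tag{\BSP}
\begin{aligned}
\text{minimize}\quad & \sum_{s\in\cS}p_s\phi^u_s(x,z_s)\\
\text{subject to}\quad & h^{x,u}_j(x)\ge b^u_j,\ \ j\in[m^u],\qquad
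x\in\mathbb{R}^{n^u_1}\times\mathbb{Z}^{n^u_2},\\
& z_s\in\D_s(x),\ \ s\in\cS,
\end{aligned}
\end{equation}
where $\D_s(x)$ consists of the minimizers of the follower's problem
\begin{equation}\label{eq:follower}
\min_z\bigl\{\phi^l_s(x,z)\colon\
h^{x,l}_{j,s}(x)+h^{z,l}_{j,s}(z)\ge b^l_{j,s},\ j\in[m^l],\ \
z\ge0,\ z\in\mathbb{R}^{n^l_1}\times\mathbb{Z}^{n^l_2}\bigr\}.
\end{equation}
Let $f^\star$ be the optimal value of \BSP. The follower breaks ties in the
leader's favor, so a leader decision $x$ costs
\begin{equation}\label{eq:F}
F(x)=\sum_{s\in\cS}p_s\min\{\phi^u_s(x,z)\colon z\in\D_s(x)\},
\end{equation}
with $\min\emptyset=+\infty$. We call a minimizer $z_s(x)$ of the $s$th term a
\emph{cooperative response}.

The algorithm searches a finite set $\X$, made up of the points that satisfy the
leader's constraints and whose continuous part is an extreme point of the
continuous portion of the leader's region. Let $\Omega_s$ be the set of pairs
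$(x,z)$ with $x\in\X$ and $z$ feasible for \eqref{eq:follower}, and let $\Z_s$
be its projection onto $z$. The first two assumptions are stated in LM.

\begin{assumption}\label{as:finite}
$\X$ is finite and every $\Omega_s$ is bounded.
\end{assumption}

\begin{assumption}\label{as:integer}
Every $h^{x,l}_{j,s}$ takes integer values on $\X$.
\end{assumption}

The next two are used in LM without being listed.

\begin{assumption}\label{as:attained}
The minima in \eqref{eq:follower} and \eqref{eq:F} for $x\in\X$, and the minimum
in the relaxation \RBSP{} below, are attained whenever the problem is feasible.
\end{assumption}

\begin{assumption}\label{as:lossless}
$f^\star=\min_{x\in\X}F(x)$.
\end{assumption}

Assumption~\ref{as:attained} says that the subproblems can be solved. It follows
from Assumption~\ref{as:finite} by compactness when all functions are
continuous. Assumption~\ref{as:lossless} is automatic when the leader's
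variables are integer, and Proposition~1 of LM asserts it in general. It can
fail (Example~\ref{ex:continuous}), and then no method that returns a point of
$\X$ is exact.

\subsection{Literature Review}

The algorithm of LM combines the value-function cuts of \citet{LS} with
Lagrangian relaxation of non-anticipativity \citep{CS}. The analysis in LM,
which is the only one we know of, first identifies the Lagrangian dual with a
convexified problem by Sion's minimax theorem. It then shows that the lower
bounds tend to the dual optimum by tracking the distance to an optimal
multiplier. Finally, it appeals to no-good cuts, which are added when a
\emph{stall test} on the stored subgradients succeeds. It does not show that
this test succeeds after finitely many iterations.

Our proof borrows from two other sources. The optimality argument is the
evaluate-and-exclude principle of \citet{Ahmed} for stochastic 0--1 programs.
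There, candidates are excluded in every round, so finiteness is a matter of
counting. The termination argument is the comparison of growth rates in the
perceptron theorem of \citet{Novikoff}; see \citet{BT} for a recent treatment of
perceptrons with variable steps. The weighted averages of subgradients that it
uses are also familiar from primal recovery in dual subgradient methods
\citep{LPS,AW}. What we add is the observation that the loop condition of the
algorithm supplies the inequality that the perceptron argument needs, while a
failing stall test supplies the margin.

\subsection{Contributions and Outline}

Algorithm~\ref{alg} below is the algorithm of LM with the four corrections
listed in Section~\ref{sec:algorithm}. The relaxation, candidate selection, step
sizes, stall test, and no-good cuts are unchanged. We prove the conclusion of
Theorem~1 of LM for it.

\begin{theorem}\label{thm:main}
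Under Assumptions~\ref{as:finite}--\ref{as:lossless}, for every $\epsilon\ge0$,
Algorithm~\ref{alg} stops after finitely many iterations. Its output $x^\star$,
with the responses $z_s=z_s(x^\star)$, is feasible for \BSP{} and satisfies
\[
\sum_{s\in\cS}p_s\phi^u_s(x^\star,z_s)\le f^\star+\epsilon.
\]
\end{theorem}

The theorem covers $\epsilon=0$, nonlinear data, continuous follower variables,
and leader decisions at which some follower is infeasible. We do not claim it
for the pseudocode as printed in LM, for which it is false even with binary
variables and linear data (Example~\ref{ex:evaluation}).

Section~\ref{sec:prelim} sets out the relaxation and the algorithm.
Section~\ref{sec:proof} contains the proof, which invokes no result from the
literature. Section~\ref{sec:examples} gives the counterexamples and is not used
in the proof. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

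\subsection{Single-Level Reformulation}

Fix a scenario $s$ and a finite set $\hZ_s\subseteq\Z_s$ of stored responses.
Follower optimality is approximated by requiring $z$ to do as well as every
stored response that is available:
\begin{equation}\label{eq:R}
\R_s=\bigl\{(x,z)\in\Omega_s\colon\ \phi^l_s(x,z)\le\phi^l_s(x,v)
\text{ for all }v\in\hZ_s\text{ with }(x,v)\in\Omega_s\bigr\}.
\end{equation}
Our proof works with \eqref{eq:R}. LM write this set in the big-$M$ form of
\citet{LS}, and for completeness we check that the two agree. Drop the index
$s$, and put $h_j=h^{x,l}_j$ and
$\gamma_{j,v}=\lceil b^l_j-h^{z,l}_j(v)\rceil-1$. With binary variables
$w_{u,j}$ for $u\in\hZ$ and $j\in[m^l]$, the constraints are
\begin{align}
h_j(x)&\le M_j+\sum_{u\in\hZ}(\gamma_{j,u}-M_j)\,w_{u,j},
&& j\in[m^l],\label{eq:block}\\
\phi^l(x,z)&\le\phi^l(x,v)+\tilde M_v
\sum_{(u,j)\colon\gamma_{j,u}\le\gamma_{j,v}}w_{u,j},
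&& v\in\hZ.\label{eq:cut}
\end{align}
The constants are valid bounds: $M_j\ge h_j(x)$ on $\X$, and
$\tilde M_v\ge\max\{0,\phi^l(x,z)-\phi^l(x,v)\}$ on $\Omega$.

\begin{lemma}\label{lem:bigM}
A pair $(x,z)\in\Omega$ lies in $\R$ if and only if
\eqref{eq:block}--\eqref{eq:cut} hold for some binary $w$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:integer}, a response $v$ violates the $j$th follower
constraint at $x$ exactly when $h_j(x)\le\gamma_{j,v}$. Each $u\in\hZ$ is
feasible at some point of $\X$, so $\gamma_{j,u}<M_j$. Under \eqref{eq:block},
$w_{u,j}=1$ therefore forces $h_j(x)\le\gamma_{j,u}$. Hence the sum in
\eqref{eq:cut} vanishes whenever $v$ is feasible at $x$, which gives
$(x,z)\in\R$.

Conversely, let $(x,z)\in\R$. For each constraint $j$ violated at $x$ by some
stored response, set $w_{u,j}=1$ for one violator $u$ with the least
$\gamma_{j,u}$. Set all other entries to zero. Then \eqref{eq:block} holds.
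Inequality \eqref{eq:cut} holds by \eqref{eq:R} if $v$ is feasible at $x$, and
otherwise because its sum is at least one.
\end{proof}

\subsection{Relaxation}

Let $\A\subseteq\X$ be the set of leader decisions not yet removed by a no-good
cut. Each scenario receives its own copy of $x$, and deviations from the mean
are priced by multipliers $\lambda=(\lambda_s)_{s\in\cS}$:
\begin{equation}\tag{\RBSP}
\begin{aligned}
\text{minimize}\quad & \sum_{s\in\cS}p_s\phi^u_s(x_s,z_s)
+\sum_{s\in\cS}p_s\lambda_s^\top\Bigl(x_s-\sum_{t\in\cS}p_tx_t\Bigr)\\
\text{subject to}\quad & x_s\in\A,\quad (x_s,z_s)\in\R_s,\qquad s\in\cS.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:bigM}, this is the relaxation used in LM. We call the second
sum the \emph{penalty}; it is zero when all copies agree. The algorithm
maintains $\sum_sp_s\lambda_s=0$, so the penalty equals
$\sum_sp_s\lambda_s^\top x_s$ and \RBSP{} can be solved one scenario at a time.

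\subsection{Stochastic Subgradient Cutting Plane Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} keeps a set $\hX$ of evaluated decisions and a bundle $\B$.
To \emph{evaluate} $x$ means to add $x$ to $\hX$, to add a cooperative response
$z_s(x)$ to $\hZ_s$ for each $s$ whose follower is feasible at $x$, and to set
$UB\gets F(x)$ and $x^\star\gets x$ if $F(x)<UB$. All remaining ties may be
broken arbitrarily.

\begin{algorithm}[ht]\small
\caption{Stochastic Subgradient Cutting Plane Algorithm, corrected}\label{alg}
\KwIn{$x^0\in\X$ with $F(x^0)<\infty$, tolerance $\epsilon\ge0$}
$\A\gets\X$;\ \ $\hX,\hZ_s,\B\gets\emptyset$;\ \ $\lambda\gets0$;\ \
$\eta\gets1$;\ \ $LB\gets-\infty$;\ \ $UB\gets+\infty$\;
Evaluate $x^0$\;
\While{$UB-LB>\epsilon$}{
  Let $L$ be the optimal value of \RBSP, and set $LB\gets\max\{LB,L\}$\;
  \textbf{if} $L=+\infty$ \textbf{then break}\label{ln:infeasible}\;
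  Take an optimal solution $(\hat x_s,\hat z_s)_{s\in\cS}$, and set
  $\bar x\gets\sum_sp_s\hat x_s$\;
  Add $\bigl(p_s(\hat x_s-\bar x)\bigr)_{s\in\cS}$ to $\B$\;
  Let $x$ be a copy $\hat x_s$ that minimizes $\sum_t\|\hat x_s-\hat x_t\|_1$\;
  \uIf{$x\notin\hX$}{
    Evaluate $x$;\ \ $\eta\gets1$;\ \ $\B\gets\emptyset$\label{ln:evaluate}\;
  }
  \uElseIf{$\hat x_s=x$ for all $s\in\cS$}{
    \textbf{break}\label{ln:consensus}\;
  }
  \uElseIf{$0\in\conv\B$ \textup{(stall test)}}{
    $\A\gets\A\setminus\{x\}$;\ \ $\eta\gets1$;\ \
    $\B\gets\emptyset$\label{ln:nogood}\;
  }
  \Else{
    $\eta\gets\eta/(1+\eta)$\label{ln:step}\;
  }
  $\lambda_s\gets\lambda_s+\eta(\hat x_s-\bar x)$ for all $s\in\cS$\;
}
\Return{$x^\star$}
\end{algorithm}

LM state the stall test as the vanishing of the least norm in $\conv\B$, which
is the same condition. Line~\ref{ln:infeasible} only spells out what happens
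when \RBSP{} is infeasible. The four corrections are as follows.

\begin{description}
\item[(C1) Evaluation.] The printed pseudocode stores responses and updates $UB$
only when it finds a response that improves on some $\hat z_s$. It may also
price $x$ with $\hat z_s$, which was computed for $\hat x_s$ and can be
infeasible at $x$. We always store $z_s(x)$ and use $F(x)$. The proof in LM
(Section~3.1) takes the response to be stored and $UB$ to be valid.
\item[(C2) Consensus.] The printed test is $\bar x=x$. We require all copies to
agree, as the proof in LM does. For a binary leader the two tests coincide.
\item[(C3) Incumbent.] At consensus, the printed pseudocode overwrites $x^\star$
with $x$. We keep $x^\star$. This changes the returned value only if $LB>UB$, a
case in which the proof in LM takes the stored incumbent as the answer.
\item[(C4) Multipliers.] The printed direction is $x-\bar x$ for every $s$. We
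use $\hat x_s-\bar x$, the direction analyzed in Theorem~2 of LM.
\end{description}

\section{Proof of the Main Result}\label{sec:proof}

We first show that the algorithm stops, and then that it stops with the right
answer. For $a=(a_s)_{s\in\cS}$ and $b=(b_s)_{s\in\cS}$, write
$\langle a,b\rangle=\sum_sp_sa_s^\top b_s$ and $\|a\|^2=\langle a,a\rangle$.

\begin{proposition}\label{prop:finite}
Algorithm~\ref{alg} stops after finitely many iterations.
\end{proposition}

\begin{proof}
Suppose not. Line~\ref{ln:evaluate} enlarges $\hX$ and line~\ref{ln:nogood}
shrinks $\A$. Since $\X$ is finite, from some point on every iteration executes
line~\ref{ln:step}. Number these iterations $k=0,1,\dots$. During them, $UB$ and
the feasible set of \RBSP{} are fixed, and $\B$ is never emptied. In
iteration~$k$, put
\[
g^k=(\hat x_s-\bar x)_{s\in\cS},\qquad
c^k=\sum_{s\in\cS}p_s\phi^u_s(\hat x_s,\hat z_s),
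\]
and write the update as $\lambda^{k+1}=\lambda^k+\eta_kg^k$, where
$0<\eta_k\le1$. The penalty does not involve $z$, so $\hat z_s$ minimizes
$\phi^u_s(\hat x_s,z)$ subject to $(\hat x_s,z)\in\R_s$. Thus $c^k$ and $g^k$
are determined by $(\hat x_s)_s\in\X^{\cS}$, and they take finitely many values.

Because the loop continues, $c^k+\langle\lambda^k,g^k\rangle=L\le LB<UB$. Hence
there is a constant $K>0$ with $2\langle\lambda^k,g^k\rangle+\|g^k\|^2\le K$ for
all $k$. Expanding the square gives
\begin{equation}\label{eq:growth}
\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2+K\eta_k.
\end{equation}

Eventually $\B$ contains $(p_sg_s)_s$ for every $g$ in the finite set
$G=\{g^k\colon k\ge0\}$. Because the stall test still fails, $0\notin\conv G$.
So the compact set $\conv G$ lies at a distance $\delta>0$ from the origin. Let
$T_n=\sum_{k<n}\eta_k$. Then $(\lambda^n-\lambda^0)/T_n\in\conv G$ for $n\ge1$,
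and summing \eqref{eq:growth} yields
\[
\delta\,T_n\le\|\lambda^n-\lambda^0\|
\le\|\lambda^0\|+\sqrt{\|\lambda^0\|^2+K\,T_n}.
\]
Therefore $T_n$ is bounded. But line~\ref{ln:step} increases $1/\eta$ by one, so
$T_n$ diverges like the harmonic series, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{restated}
Under Assumptions~\ref{as:finite}--\ref{as:lossless}, for every $\epsilon\ge0$,
Algorithm~\ref{alg} stops after finitely many iterations and returns
$x^\star\in\X$ with $F(x^\star)\le f^\star+\epsilon$.
\end{restated}

\begin{proof}
The algorithm stops by Proposition~\ref{prop:finite}. By the definition of
evaluation,
\[
UB=F(x^\star)=\min_{y\in\hX}F(y)<\infty.
\]
In particular, $x^\star$ and its cooperative responses are feasible for \BSP{}
and have objective value $F(x^\star)$.

We claim that $LB\ge UB-\epsilon$ on exit. This is clear if the loop condition
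fails or $L=+\infty$. At line~\ref{ln:consensus}, we have $(x,\hat z_s)\in\R_s$
for all $s$, so every follower is feasible at $x$. Since $x$ was evaluated
earlier, $z_s(x)\in\hZ_s$, and \eqref{eq:R} forces $\hat z_s\in\D_s(x)$. The
penalty is zero, so
$LB\ge L=\sum_sp_s\phi^u_s(x,\hat z_s)\ge F(x)\ge UB$. This proves the claim.

By Assumption~\ref{as:lossless}, there is $y\in\X$ with $F(y)=f^\star$. If $y$
has been evaluated, then $f^\star\ge UB$. If not, then $y$ was never removed
from $\A$, because line~\ref{ln:nogood} removes only evaluated decisions. In
that case $(y,z_s(y))_{s\in\cS}$ was feasible, with zero penalty, for every
relaxation solved, so $f^\star\ge LB\ge UB-\epsilon$. In both cases
$F(x^\star)=UB\le f^\star+\epsilon$.
\end{proof}

The same two cases show that $\min\{LB,UB\}\le f^\star\le UB$ after every
iteration, so an interrupted run also returns valid bounds.

\section{Necessity of the Corrections}\label{sec:examples}

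Examples~\ref{ex:evaluation}--\ref{ex:multipliers} show that
Theorem~\ref{thm:main} fails if any one of (C1)--(C4) is undone and the other
three are kept. Each has three equally likely scenarios and satisfies
Assumptions~\ref{as:finite}--\ref{as:lossless}. None depends on how ties are
broken.

\begin{example}[C1]\label{ex:evaluation}
Let $x$ and all $z_s$ be binary scalars, with $x^0=0$ and $\epsilon=1$. For
$s=1,2$, the follower minimizes $-z$ subject to $z\le x$, and $\phi^u_s=z-2x$.
For $s=3$, the follower minimizes $z$ subject to $z\ge x$, and $\phi^u_3=8z$.
Every follower answers $z=x$, so $F(0)=0$ and $F(1)=2$.

The first relaxation gives $\hat x=(1,1,0)$, $\hat z=(0,0,0)$, and $LB=-4/3$,
and the candidate is $x=1$. The true response $z=1$ has a smaller follower
objective than $\hat z_s$ for $s=1,2$, but not for $s=3$. The printed rule
therefore prices scenario~3 with the infeasible response $\hat z_3=0$, and sets
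$UB=-2/3$ and $x^\star=1$. Now $UB-LB=2/3\le\epsilon$, so the run ends with
$F(x^\star)=2>f^\star+\epsilon$. Corrections (C2)--(C4) have no effect on this
run, so it also refutes the theorem for the pseudocode exactly as printed.
\end{example}

In the next three examples, $z=0$ is the only feasible response, and we list the
costs $(\phi^u_1,\phi^u_2,\phi^u_3)$ as functions of $x$.

\begin{example}[C2]
Let $\X=\{0,1,2\}$, $x^0=1$, and $\epsilon<1$, with costs $(x,|x-1|,-5x)$. The
first relaxation gives $\hat x=(0,1,2)$, so $x=\bar x=1\in\hX$. The printed test
ends the run with $F(x^\star)=-4/3$, whereas $F(2)=-7/3$.
\end{example}

\begin{example}[C3]\label{ex:incumbent}
Let $\X=\{0,1\}$, $x^0=1$, and $\epsilon=1/100$, with costs
$(0.3x,\,0.3x,\,-0.4x)$. Then $F(0)=0$ and $F(1)=1/15$. With
$d=(-1/3,-1/3,2/3)$, Algorithm~\ref{alg} runs as follows.
\begin{center}
\begin{tabular}{cccccl}
\toprule
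Iteration & $\lambda$ & $\hat x$ & $L$ & $x$ & Action\\
\midrule
1 & $0$    & $(0,0,1)$ & $-2/15$ & $0$ & evaluate: $UB=0$, $x^\star=0$\\
2 & $d$    & $(1,1,0)$ & $-1/45$ & $1$ & $\B=\{-d/3\}$: set $\eta=1/2$\\
3 & $d/2$  & $(0,0,1)$ & $-1/45$ & $0$ & $\B=\{\pm d/3\}$: remove $0$ from $\A$\\
4 & $3d/2$ & $(1,1,1)$ & $1/15$  & $1$ & consensus\\
\bottomrule
\end{tabular}
\end{center}
Overwriting the incumbent in iteration~4 returns $x^\star=1$, with error
$1/15>\epsilon$. The run also shows that $LB$ can exceed $f^\star$ after a
no-good cut. Moreover, the stall test does not certify dual optimality: it
succeeds in iteration~3 with $LB=-1/45$, although $\lambda=3d/4$ would give
$L=0$.
\end{example}

\begin{example}[C4]\label{ex:multipliers}
Take the instance of Example~\ref{ex:incumbent}. Under the printed update, all
$\lambda_s$ stay equal, so the penalty in \RBSP{} vanishes identically. Every
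iteration gives $\hat x=(0,0,1)$, $UB-LB=2/15$, and $\B\subseteq\{d/3\}$. The
run never ends.
\end{example}

The last example shows that Assumption~\ref{as:lossless} does not follow from
the other assumptions.

\begin{example}\label{ex:continuous}
Take one scenario and a continuous leader variable $x\in[0,2]$, so that
$\X=\{0,2\}$. Let $\phi^u=\phi^l=z$, where $z\in[0,1]$ must satisfy $z\ge x-1$
and $z\ge1-x$. Assumptions~\ref{as:finite}--\ref{as:attained} hold and
$F(x)=|x-1|$. Thus $f^\star=0$, while $F=1$ on $\X$.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

The finiteness and exactness of the corrected algorithm do not depend on solving
the Lagrangian dual. The multiplier updates need only trigger the stall test,
and the perceptron argument shows that they do. The proof applies unchanged to
any rule that selects the candidate among the copies $\hat x_s$. It also applies
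to any step sizes in $(0,1]$ whose sum diverges in the absence of resets,
including constant steps.

We have not tried to bound the number of iterations. As LM point out, \BSP{} is
$\Sigma_2^p$-hard, so an efficient algorithm is not to be expected in general.
It would be interesting to learn whether constant steps, which make $T_n$ grow
linearly rather than logarithmically, shorten the wait between no-good cuts in
practice.

\begin{thebibliography}{9}

\bibitem[Ahmed(2013)]{Ahmed}
Ahmed, S. (2013). A scenario decomposition algorithm for 0--1 stochastic
programs. \emph{Operations Research Letters}, 41(6):565--569.

\bibitem[Anstreicher and Wolsey(2009)]{AW}
Anstreicher, K.~M. and Wolsey, L.~A. (2009). Two ``well-known'' properties of
subgradient optimization. \emph{Mathematical Programming}, 120(1):213--220.

\bibitem[Bauschke and Tung(2026)]{BT}
Bauschke, H.~H. and Tung, T.~T. (2026). Finite convergence of a generalized
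perceptron algorithm. arXiv:2604.22265.

\bibitem[Car{\o}e and Schultz(1999)]{CS}
Car{\o}e, C.~C. and Schultz, R. (1999). Dual decomposition in stochastic integer
programming. \emph{Operations Research Letters}, 24(1--2):37--45.

\bibitem[Lagos and Matsypura(2026)]{LM}
Lagos, T. and Matsypura, D. (2026). An exact algorithm for mixed-integer bilevel
stochastic problem. arXiv:2606.29344, version dated August 26, 2026.

\bibitem[Larsson et~al.(1999)]{LPS}
Larsson, T., Patriksson, M., and Str\"omberg, A.-B. (1999). Ergodic, primal
convergence in dual subgradient schemes for convex programming.
\emph{Mathematical Programming}, 86(2):283--312.

\bibitem[Lozano and Smith(2017)]{LS}
Lozano, L. and Smith, J.~C. (2017). A value-function-based exact approach for
the bilevel mixed-integer programming problem. \emph{Operations Research},
65(3):768--786.

\bibitem[Novikoff(1962)]{Novikoff}
Novikoff, A.~B.~J. (1962). On convergence proofs for perceptrons. In
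\emph{Proceedings of the Symposium on the Mathematical Theory of Automata},
volume~12, pages 615--622.

\end{thebibliography}

\end{document}
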